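# A CLASS OF TEAM PROBLEMS WITH MULTIMODULAR COSTS: A CORRECTED COMPARISON THEOREM WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the team problem of de Waal and van Schuppen with two players, three states, integer actions, and multimodular costs. Their main theorem asserts that any two strictly person-by-person optimal strategies are comparable through a fixed matrix inequality. We show that this is false as stated, and we give a short proof of the exact replacement: the inequality holds if and only if the two strategies do not differ by $(s,t,-s,-t)$ with $st<0$. Each of these exceptions occurs. Their optimality test for this problem remains valid. The method is a maximum principle on a path with four vertices.

**Key words.** team theory, multimodularity, person-by-person optimality, maximum principle

**AMS subject classifications.** 93A14, 93E20

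## 1. Introduction.

Team theory goes back to Marschak [4]. It studies decision makers who share one cost but act on different observations. A strategy that no single player can improve is called *person-by-person optimal* (pbpo), and a basic question is how such strategies are related to each other and to the optimum.

For continuous actions and convex differentiable costs, Radner [8] showed that stationarity implies optimality under a finiteness condition, which Krainak, Speyer, and Marcus [3] later weakened. For integer actions, as they arise in load balancing, de Waal and van Schuppen [9] replaced convexity by Hajek's multimodularity [2]. Bauso and Pesenti [1] studied binary actions.

The main result of [9], Theorem 3.6, concerns a team with two players and three states. It asserts that any two strictly pbpo strategies $\alpha,\beta\in\mathbf Z^4$ satisfy

$$M\beta^T\le M\alpha^T\quad\text{or}\quad M\beta^T\ge M\alpha^T,\qquad
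M=\begin{pmatrix}0&1&1&1\\1&0&1&1\\-1&-1&0&-1\\-1&-1&-1&0\end{pmatrix},\tag{1.1}$$

where the inequalities are componentwise. The argument given there constructs eight cones and follows with a case analysis. We know of no other proof and of no earlier correction.

The aim of this paper is to settle (1.1) by a simpler argument. **The assertion is false as stated, so it cannot be proved in that form.** Under the assumptions of [9] we obtain the following:

- we give a counterexample, and we prove (1.1) for every pair of strictly pbpo strategies outside one explicit family, on which it fails;
- we determine exactly which vectors can be the difference of two strictly pbpo strategies;
- we correct the list of neighboring candidates in [9, Corollary 3.9], and we prove the optimality test of [9, Corollary 3.10] without using (1.1).

Our tools have known origins. Monotonicity of first differences is already the starting point in [9]. Our change of variables is, in each state, the two-dimensional case of Murota's correspondence between multimodular and $L^\natural$-convex functions [7]; see also [5]. Inequalities (3.4), (3.6), and (A.1) are versions of the property ($L^\natural$-APR) in [6, section 7.2], and Corollary 3.7 is a form of the $L$-optimality criterion [6, Theorem 7.14]. All proofs below start from the definitions, and none of these results is assumed.

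Section 2 describes the model. Section 3 contains the counterexample, the theorem, and its consequences. The appendix, which the rest of the paper does not need, gives a short proof of the other principal result of [9], Theorem A.9.

## 2. Team problems.

In this section we recall the model of [9, section 3]. The state $\omega$ is uniformly distributed on $\{1,2,3\}$. Player 1 observes whether $\omega=3$, and player 2 observes whether $\omega=1$. If they choose $a_1,a_2\in\mathbf Z$, the team pays $C(a_1,a_2,\omega)\in\mathbf R$. A strategy is a vector $\gamma=(\gamma_{11},\gamma_{13},\gamma_{21},\gamma_{23})\in\mathbf Z^4$, with one action for each player and each observation. Its expected cost $J(\gamma)$ is given by

$$3J(\gamma)=C(\gamma_{11},\gamma_{21},1)+C(\gamma_{11},\gamma_{23},2)+C(\gamma_{13},\gamma_{23},3).\tag{2.1}$$

**DEFINITION 2.1.** *A point $z\in\mathbf Z^m$ is* coordinatewise minimal (cw-minimal) *for $f:\mathbf Z^m\to\mathbf R$ if no change of a single coordinate of $z$ decreases $f$. It is* strictly cw-minimal *if every such change increases $f$. A strategy is* (strictly) pbpo *if it is (strictly) cw-minimal for $J$, and* optimal *if it minimizes $J$.*

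Thus strictly pbpo means that each player's action is the unique best reply after each observation. These are the conditions (3.8)–(3.15) of [9].

Let $e_i$ be the $i$th unit vector. In $\mathbf Z^m$, $m\ge2$, put $v_0=-e_1$, $v_i=e_i-e_{i+1}$ for $0<i<m$, and $v_m=e_m$.

**DEFINITION 2.2.** *A function $f:\mathbf Z^m\to\mathbf R$ is* multimodular *if*

$$f(z+v_i)+f(z+v_j)\ge f(z)+f(z+v_i+v_j)\qquad(z\in\mathbf Z^m,\ i\ne j).\tag{2.2}$$

**ASSUMPTION 2.3.** *The function $C(\cdot,\cdot,\omega)$ is multimodular on $\mathbf Z^2$ for each $\omega$.*

This assumption is in force throughout section 3. Note that any sum of convex functions of $a_1$, of $a_2$, and of $a_1+a_2$ is multimodular. Indeed, each of these three linear forms takes the values $-1,0,1$ on $v_0,v_1,v_2$ in some order. For each summand, (2.2) is therefore either an identity or the convexity inequality.

## 3. Comparison of strategies for a class of team problems.

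We first show that (1.1) can fail.

**EXAMPLE 3.1.** Let $C(a_1,a_2,1)=C(a_1,a_2,3)=(a_1+a_2)^2$ and $C(a_1,a_2,2)=0$. These costs are multimodular, and

$$3J(\gamma)=(\gamma_{11}+\gamma_{21})^2+(\gamma_{13}+\gamma_{23})^2.$$

Every strategy $(s,t,-s,-t)$ has cost zero, and changing one coordinate makes the cost positive. All these strategies are therefore strictly pbpo. However,

$$M(s,t,-s,-t)^T=-(s,t,s,t)^T.\tag{3.1}$$

Hence (1.1) fails for $\alpha=0$ and $\beta=(s,t,-s,-t)$ whenever $st<0$.

To find all the failures, we order the coordinates along a path and reverse the signs of the actions of player 2. Put

$$x(\gamma)=(-\gamma_{21},\ \gamma_{11},\ -\gamma_{23},\ \gamma_{13}).$$

With $x=x(\gamma)$, equation (2.1) becomes

$$3J(\gamma)=F(x):=G_1(x_1,x_2)+G_2(x_2,x_3)+G_3(x_3,x_4),\tag{3.2}$$

where $G_2(s,t)=C(s,-t,2)$ and $G_\omega(s,t)=C(t,-s,\omega)$ for $\omega=1,3$. Both substitutions map the set $W=\{(-1,0),(0,-1),(1,1)\}$ onto $\{v_0,v_1,v_2\}$. So Assumption 2.3 says that each $G=G_\omega$ satisfies

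$$G(r+w)+G(r+w')\ge G(r)+G(r+w+w')\qquad(r\in\mathbf Z^2,\ w,w'\in W,\ w\ne w').\tag{3.3}$$

We call $i,j\in\{1,2,3,4\}$ *neighbors* if $|i-j|=1$.

**LEMMA 3.2.** *Let $G$ satisfy (3.3), and let $p,q\in\mathbf Z^2$ with $q-p=(a,b)$. If $a>0$ and $a>b$, then*

$$G(q)-G(q-e_1)\ge G(p+e_1)-G(p).\tag{3.4}$$

*The same holds with $e_2$ in place of $e_1$ if $b>0$ and $b>a$.*

*Proof.* By (3.3) with $w'=-e_1$, the difference $G(r)-G(r-e_1)$ does not decrease when $(1,1)$ or $(0,-1)$ is added to $r$. Now (3.4) follows from

$$q=(p+e_1)+(a-1)(1,1)+(a-1-b)(0,-1).$$

The second statement follows because $W$ is symmetric in the two coordinates. □

The next lemma is the maximum principle.

**LEMMA 3.3.** *Let $\alpha$ and $\beta$ be pbpo, at least one of them strictly, and let $u=x(\beta)-x(\alpha)$. Then, for every $i$,*

$$\begin{aligned}u_i>0&\ \Longrightarrow\ u_j\ge u_i\ \text{ for some neighbor } j \text{ of } i,\\ u_i<0&\ \Longrightarrow\ u_j\le u_i\ \text{ for some neighbor } j \text{ of } i.\end{aligned}\tag{3.5}$$

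*Proof.* Write $x=x(\alpha)$ and $y=x(\beta)$. Suppose that $u_i>0$ and that $u_i>u_j$ for every neighbor $j$. Adding Lemma 3.2 over the terms of (3.2) that contain the $i$th variable, we get

$$0\ge F(y)-F(y-e_i)\ge F(x+e_i)-F(x)\ge0.$$

The outer inequalities hold because $\beta$ and $\alpha$ are pbpo. One of them is strict, which is a contradiction. For the second implication, interchange $\alpha$ and $\beta$. □

We can now prove the corrected form of [9, Theorem 3.6].

**THEOREM 3.4.** *Under Assumption 2.3, let $\alpha$ and $\beta$ be pbpo strategies, at least one of them strictly, and let $d=\beta-\alpha$. Then one of the following holds:*

1. *$d_{11},d_{13}\ge0\ge d_{21},d_{23}$, and $M\beta^T\le M\alpha^T$;*
2. *$d_{11},d_{13}\le0\le d_{21},d_{23}$, and $M\beta^T\ge M\alpha^T$;*
3. *$d=(s,t,-s,-t)$ with $st<0$, and both inequalities in (1.1) fail.*

*In particular, (1.1) holds if and only if $d_{11}d_{13}\ge0$.*

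*Proof.* With $u$ as in Lemma 3.3 we have $d=(u_2,u_4,-u_1,-u_3)$ and

$$Md^T=(u_4-u_1-u_3,\ \ u_2-u_1-u_3,\ \ u_3-u_2-u_4,\ \ u_1-u_2-u_4)^T.$$

Suppose that $u\ge0$. By (3.5), each $u_i$ is at most a neighboring component, and hence at most the sum of the two components whose indices have the other parity. So $Md^T\le0$, which is case 1. If $u\le0$, interchanging $\alpha$ and $\beta$ gives case 2.

Otherwise $u$ has components of both signs. By (3.5), it is positive on one pair of neighbors and negative on another. These pairs are disjoint, so they are $\{1,2\}$ and $\{3,4\}$ in some order. Each index now has just one neighbor with the same sign, and (3.5) forces $u_1=u_2$ and $u_3=u_4$. Thus $u=(s,s,t,t)$ with $st<0$, and (3.1) gives case 3. □

The proof in [9] breaks down at its inequality (3.17), where $d_{11}>0$ is taken to imply $d_{11}+d_{21}+d_{23}\le0$. The monotonicity established there yields only $d_{11}\le\max(-d_{21},0)+\max(-d_{23},0)$. The vector $d=(1,-1,-1,1)$ satisfies the latter bound and violates the former.

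Note that case 3 persists even if all inequalities (2.2) are strict and the optimum is unique. Take

$$C(a_1,a_2,\omega)=K_\omega(a_1+a_2)^2+a_1^2+a_2^2,\qquad K_1=K_3=6,\quad K_2=1.$$

Then $\alpha=0$ is the unique optimum. At $\beta=(1,-1,-1,1)$ we have $3J=10$, and changing one coordinate by $\pm1$ gives $11$, $15$, $19$, or $27$. Since $J$ is convex in each coordinate, $\beta$ is strictly pbpo.

The following converse shows that Assumption 2.3 puts no restriction on $\beta-\alpha$ beyond (3.5).

**PROPOSITION 3.5.** *If $u=x(\beta)\in\mathbf Z^4$ satisfies (3.5), then there is a cost satisfying Assumption 2.3 for which both $0$ and $\beta$ are optimal and strictly pbpo.*

*Proof.* Let $\rho_k(t)$ be the distance from $t$ to the closed interval with endpoints $0$ and $k$, and put

$$G_\omega(s,t)=\rho_{u_\omega}(s)+\rho_{u_{\omega+1}}(t)+\rho_{u_\omega-u_{\omega+1}}(s-t).$$

The corresponding cost is multimodular by the remark after Assumption 2.3. We have $F\ge0$, $F(0)=0$, and $F(u-x)=F(x)$. It therefore suffices to show that $F(\lambda e_i)>0$ for $\lambda\ne0$. If $F(\lambda e_i)=0$, then $\lambda$ lies between $0$ and $u_i$, and between $0$ and $u_i-u_j$ for every neighbor $j$. So $u_i$ and all these differences are nonzero and have the sign of $\lambda$, contrary to (3.5). □

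In the remainder of this section we turn to the search for an optimal strategy. Let

$$\begin{aligned}E=\{&(1,0,-1,0),\ (1,0,0,-1),\ (0,1,0,-1),\\ &(1,0,-1,-1),\ (1,1,0,-1),\ (1,1,-1,-1)\}.\end{aligned}$$

The vectors $x(\epsilon)$, $\epsilon\in E$, are exactly the indicator vectors $\chi_S$ of the sets $S\subseteq\{1,2,3,4\}$ of two or more consecutive indices.

**COROLLARY 3.6.** *If $\alpha$ is strictly pbpo, $\beta\neq\alpha$ is pbpo, and $|\beta_{ij}-\alpha_{ij}|\le1$ for all $i,j$, then $\beta=\alpha\pm\epsilon$ with $\epsilon\in E\cup\{(1,-1,-1,1)\}$. Each of these fourteen differences occurs for some multimodular cost.*

*Proof.* In cases 1 and 2 of Theorem 3.4, one of $\pm u$ is the indicator vector of a nonempty set. By (3.5) this set has no isolated index, so on a path with four vertices it consists of two or more consecutive indices. Case 3 gives $\pm(1,-1,-1,1)$. Proposition 3.5 gives the last statement. □

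The list in [9, Corollary 3.9] omits $\pm(1,-1,-1,1)$. These two directions are not needed to test optimality, however, and [9, Corollary 3.10] is correct.

**COROLLARY 3.7.** *If $\alpha$ is pbpo and $J(\alpha\pm\epsilon)\ge J(\alpha)$ for all $\epsilon\in E$, then $\alpha$ is optimal. If $\alpha$ is strictly pbpo and these inequalities are strict, then $\alpha$ is the only optimal strategy.*

*Proof.* Put $x=x(\alpha)$. By hypothesis, $F(x\pm\chi_S)\ge F(x)$ for every nonempty set $S$ of consecutive indices. Let $y\ne x$ and $u=y-x$. Suppose first that $\max_i u_i>0$, and let $S$ be a maximal set of consecutive indices at which this maximum is attained. We claim that

$$F(y)-F(y-\chi_S)\ge F(x+\chi_S)-F(x).\tag{3.6}$$

We check this for each term $G$ of (3.2). A term with no index in $S$ contributes zero to both sides. A term with one index in $S$ is covered by Lemma 3.2. If both indices are in $S$, the arguments of $G$ at $y$ and at $x$ differ by $k(1,1)$ with $k\ge1$. It then suffices to note that $D(r)=G(r+(1,1))-G(r)$ satisfies $D(r)\ge D(r-e_1)\ge D(r-(1,1))$, by (3.3).

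From (3.6) we get $F(y-\chi_S)\le F(y)$. If instead $u\le0$, we apply (3.6) with $x$ and $y$ interchanged and get $F(y+\chi_S)\le F(y)$ for the corresponding set $S$. In both cases we have moved $y$ strictly closer to $x$ in the $\ell_1$ distance without increasing $F$. Induction gives $F(x)\le F(y)$. Under the strict hypotheses each step decreases $F$, so $F(x)<F(y)$. □

## 4. Conclusions.

For the three-state team with multimodular costs, condition (3.5) describes exactly the possible differences of strictly pbpo strategies. The matrix inequality of [9] follows from it when these differences have a single sign in the coordinates $x$. The remaining differences form one family, and the inequality fails for all of them. The optimality test is unaffected.

The proof of Lemma 3.3 does not use the fact that the underlying graph is a path. It applies to any two-player team with integer actions, multimodular costs, and finitely many states, each of positive probability. The vertices are then the observations of the two players, and two vertices are neighbors when they occur in a common state. We make no claim for three or more players.

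## Appendix A. Coordinatewise minima of multimodular functions.

In this appendix we apply the same argument in $\mathbf Z^m$. The following is [9, Theorem A.9], with the sets $P(z)$ and $\underline C_{\Sigma^*}(z)$ of that paper written out.

**THEOREM A.1.** *Let $f$ be multimodular on $\mathbf Z^m$, $m\ge 2$, let $z$ be strictly cw-minimal, and let $y\ne z$ be cw-minimal. Then $y-z$ is not a multiple of a unit vector. Moreover, either its coordinates sum to zero, or*

$$y-z=\sum_{r=1}^m\lambda_r\,(v_{\sigma(1)}+\cdots+v_{\sigma(r)})$$

*for some integers $\lambda_r\ge0$ and some permutation $\sigma$ of $\{0,\dots,m\}$ with $\sigma(0),\sigma(1)\notin\{0,m\}$.*

*Proof.* If $y$ and $z$ differed in only one coordinate, we would have $f(y)\le f(z)<f(y)$. This proves the first statement.

Since $v_1,\dots,v_m$ form a basis of $\mathbf Z^m$, we can write $y-z=\sum_{j=0}^m k_jv_j$ with integers $k_j$. The coordinates of $y-z$ sum to $k_m-k_0$, so we may assume that $k_0\ne k_m$.

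Let $i\in\{0,m\}$, and suppose that $k_i>k_j$ for all $j\ne i$. Since $v_0+\cdots+v_m=0$,

$$y-v_i=z-\sum_{j\ne i}(k_i-1-k_j)v_j.$$

By (2.2), the difference $f(p+v_i)-f(p)$ does not decrease when some $v_j$ with $j\ne i$ is subtracted from $p$. Hence

$$f(y)-f(y-v_i)\ge f(z+v_i)-f(z).\tag{A.1}$$

As $v_i$ is a unit vector up to sign, the left side is nonpositive and the right side is positive, a contradiction. If $k_i<k_j$ for all $j\ne i$, then (A.1) holds with $y$ and $z$ interchanged. Its left side is then negative and its right side nonnegative, again a contradiction.

Because $k_0\ne k_m$, it follows that the maximum and the minimum of the $k_j$ are different and are both attained outside $\{0,m\}$. We can therefore choose $\sigma$ with $\sigma(0),\sigma(1)\notin\{0,m\}$ and

$$k_{\sigma(1)}\ge\cdots\ge k_{\sigma(m)}\ge k_{\sigma(0)}.$$

Take $\lambda_1,\dots,\lambda_m$ to be the successive differences in this chain. The sum in the statement then equals $\sum_j(k_j-k_{\sigma(0)})v_j=y-z$. □
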